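# The capacity of Boolean function computation via discrete memoryless channels for arbitrary function classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends an $m$-bit message over $n$ uses of a noisy channel, and the receiver evaluates on it a Boolean function picked privately from a known class. Zhu and Frey located the capacity of this problem within a factor of $2$ when the class consists of all functions of a given Hamming weight. We determine the capacity exactly for every sequence of function classes, over every discrete memoryless channel of positive capacity $C$, and for every rate function that is a nondecreasing function of $nR$. It equals $C$ divided by the growth rate of a channel-independent quantity built from linear programs. For classes closed under passing to smaller functions, this quantity can be replaced by a maximum of a sum of binary entropies. For these classes the strong converse holds when the false negative and false positive levels satisfy $\lambda_1+2\lambda_2<1$, and it can fail whenever $\lambda_1+2\lambda_2>1$. For the functions of weight $S\le 2^{m-1}$, a channel of positive dispersion, and fixed positive levels with $\lambda_1+\lambda_2<1$, we find the threshold $\log(mS)=nC+\sqrt{nV}\,\Phi^{-1}(\lambda_1+\lambda_2)+O(\log n)$, uniformly in $S$.

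## I. Introduction

Suppose that a remote device reports an $m$-bit status word $\mathbf b$ to a monitor over a noisy link. One kind of monitor stores a reference word $\mathbf c$ and needs only

$$f_{\rm near}(\mathbf b)=\mathbf 1\{d_H(\mathbf b,\mathbf c)\le 2\}.$$

A second kind stores $m-\lfloor 2\log m\rfloor$ linearly independent parity checks and needs only

$$f_{\rm check}(\mathbf b)=\mathbf 1\{H\mathbf b=\mathbf s\}.$$

The device knows the kind of monitor, but not what the monitor stores. Both functions are true on $\Theta(m^2)$ words, and both can be described with $O(m\log m)$ bits. Nevertheless, we will see that the first task takes about $(\log m)/C$ channel uses and the second takes three times as many.

Both tasks are instances of Boolean function computation (BFC) via channels, formulated by Zhu and Frey [1], [2]. The receiver selects $f$ from a class $\mathcal F$ and must recover the value of $f$ at the transmitted message. The transmitter knows only $\mathcal F$. If $\mathcal F$ consists of the indicators of single messages, this is the identification problem of Ahlswede and Dueck [3], whose strong converse is due to Han and Verdú [4]. Watanabe [5] found the identification capacity of finite-alphabet channels with memory, and the second-order rate for vanishing false positive probability.

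The work closest to ours is [1], which treats the class of all functions of Hamming weight $S$, or of weight at most $S$. It proves, roughly, that $mS^2\le 2^{nC}$ is sufficient and $mS\le 2^{nC}$ is necessary. This fixes the scaling of $m$ with $n$ and gives the capacity within a factor of $2$. The same gap appears in Ahlswede's bounds for $K$-identification [6]. Explicit codes based on Reed–Solomon codes are given in [7]. For the two monitors above, [1] guarantees the same rate $C/5$, and its converse applies to neither.

We replace the bounds of [1] by an exact formula that holds for all function classes. Our results are as follows.

- **Arbitrary classes (Theorem 1).** Over a discrete memoryless channel (DMC), the capacity is $C$ divided by the growth rate of $\log\Gamma_\lambda(\mathcal F)$, for a quantity $\Gamma_\lambda$ that does not involve the channel. The formula extends to finite-alphabet channels with memory under a regularity condition.
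- **Hereditary classes (Theorem 2).** If the class is closed under passing to smaller functions, then $\Gamma_\lambda$ can be replaced by an entropy $\Psi(\mathcal F)$. On a DMC the strong converse holds for all such classes when $\lambda_1+2\lambda_2<1$, and this region cannot be enlarged except possibly on its boundary.
- **Weight classes (Theorem 3).** On a DMC of positive dispersion we determine the largest feasible $\log(mS)$ up to $O(\log n)$. One expression covers all three regimes of [1].

The converse in [1] turns the functions into the messages of an identification code, so it can at best show $\log\log|\mathcal F|\lesssim nC$. This is too weak in general. Our converse shows that only a few messages can be encoded with little randomness, while all other messages reveal little to the receiver. It thereby forces the cost of the randomness and the cost of the information to add.

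Logarithms are to base $2$, except for $\ln$. We write $[M]=\{1,\dots,M\}$, $h$ for the binary entropy function, and $\Phi$ for the standard normal distribution function.

## II. Problem formulation, auxiliary results, and examples

A channel is a sequence of transition kernels $W(\cdot|x^n)$ from $\mathcal X^n$ to $\mathcal Y^n$. Both alphabets are finite, and the Shannon capacity $C$ is positive. We call the channel *regular* if no rate above $C$ admits transmission codes with vanishing error, even along a subsequence of blocklengths. Every DMC is regular, by Fano's inequality.

A *class* is a set $\mathcal F$ of at least two functions $\{0,1\}^m\to\{0,1\}$. The next two definitions follow [1].

**Definition 1 (BFC code).** An $(n,m,\mathcal F,\lambda_1,\lambda_2)$ BFC code has an input distribution $Q_i$ on $\mathcal X^n$ for each $i\in\{0,1\}^m$ and a set $D_f\subseteq\mathcal Y^n$ for each $f\in\mathcal F$. They must satisfy $Q_iW(D_f^c)\le\lambda_1$ when $f(i)=1$, and $Q_iW(D_f)\le\lambda_2$ when $f(i)=0$.

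**Definition 2 (Computation capacity).** Fix classes $\{\mathcal F_m\}$ and a rate function $L(R,n)=\psi(nR)$, where $\psi$ is nondecreasing. A rate $R>0$ is *$(\lambda_1,\lambda_2)$-achievable* if, for every $R'\in(0,R)$ and all large $n$, an $(n,m,\mathcal F_m,\lambda_1,\lambda_2)$ BFC code exists with $m\ge L(R',n)$. The supremum of these rates is $C_{\rm BFC}(\lambda_1,\lambda_2)$. The supremum of the rates that are achievable for all $\lambda_1,\lambda_2>0$ is $C_{\rm BFC}$. An empty supremum is $0$.

The three rate functions in [1, Theorem 1] have this form.

### A. Two measures of a function class

Messages on which every $f\in\mathcal F$ takes equal values can share an encoder. We keep one message from each such group, and call the resulting set $\mathcal I$.

An *experiment* on $A\subseteq\mathcal I$ is a family $(P_i)_{i\in A}$ of probability distributions on a finite set $\Omega$ of *outcomes*. A *test* is a map $\phi:\Omega\to[0,1]$, and we write $P\phi=\sum_\omega P(\omega)\phi(\omega)$. The experiment *computes $\mathcal F$ with errors $(\lambda_1,\lambda_2)$* if each $f\in\mathcal F$ has a test $\phi_f$ such that, for all $i\in A$,

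$$P_i\phi_f\ge1-\lambda_1\ \text{ if } f(i)=1,\qquad P_i\phi_f\le\lambda_2\ \text{ if } f(i)=0 .$$

We say "with error $\lambda$" when $\lambda_1=\lambda_2=\lambda$. The *width* of a family of measures $(\nu_i)$ is $\sum_\omega\max_i\nu_i(\omega)$. It is at most $w$ exactly when some probability distribution $\mu$ satisfies $\nu_i\le w\mu$ for all $i$.

For $\lambda\in(0,1/2)$, let $\Lambda_\lambda(A)$ be the least width of an experiment on $A$ that computes $\mathcal F$ with error $\lambda$. Set $\Lambda_\lambda(\emptyset)=0$. Replacing the outcome by the vector of all decisions does not increase the width. We may therefore take $\Omega=\{0,1\}^{\mathcal F}$, so $\Lambda_\lambda(A)$ is the value of a linear program. It is monotone in $A$, and at least $1$ if $A\ne\emptyset$.

**Definition 3.** For a class $\mathcal F$, put

$$\Gamma_\lambda(\mathcal F)=\max_{t\in\{1,2,\dots\}}\ t\cdot\min_{B\subseteq\mathcal I,\ |B|<2^{t-1}}\Lambda_\lambda(\mathcal I\setminus B),\qquad \Psi(\mathcal F)=\max_{p\in\operatorname{conv}\mathcal F}\ \sum_{i\in\mathcal I}h(p_i),$$

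where functions are viewed as vectors in $\{0,1\}^{\mathcal I}$.

Thus $\Gamma_\lambda$ is large when the task remains hard after exponentially many messages have been excused. The definition gives

$$\log|\mathcal I|\le\Gamma_\lambda(\mathcal F)\le(m+1)\Lambda_\lambda(\mathcal I),\qquad \Gamma_\lambda(\mathcal F)\ge1. \tag{1}$$

Subadditivity of entropy gives $\Psi(\mathcal F)\ge\log|\mathcal F|\ge1$.

A class is *hereditary* if $f\in\mathcal F$ and $g\le f$ imply $g\in\mathcal F$. In the language of propositional logic, such a class is closed under conjunction with arbitrary formulae.

### B. Elementary bounds

**Lemma 1.** Let $s\ge1$. If every $f\in\mathcal F$ differs from a fixed function $g$ at no more than $s$ points of $A$, then $\Lambda_\lambda(A)\le3s/\lambda$.

*Proof.* Let $K=\lceil s/\lambda\rceil$, and let $H:A\to[K]$ be a uniformly random map. For message $i$ the outcome is $(H,H(i),g(i))$. The width is at most $2K\le3s/\lambda$. Let $T_f$ be the set of points of $A$ at which $f\ne g$. The decision $g(i)\oplus\mathbf 1\{H(i)\in H(T_f)\}$ is wrong with probability at most $s/K\le\lambda$. ∎

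**Lemma 2.** Let $(\nu_i)_{i\in A}$ be measures of mass at most $1$ and width at most $w$. Let $(\sigma_i)_{i\in A}$ be pairwise independent uniform signs, and fix $b$ and $\kappa>0$. Suppose that each realization of the signs has a test $\phi$ with $\nu_i\phi\ge b+\kappa$ when $\sigma_i=1$, and $\nu_i\phi\le b$ when $\sigma_i=-1$. Then $|A|\le w/\kappa^2$.

*Proof.* Using $\mathbb E\sigma_i=0$, pairwise independence, and the Cauchy–Schwarz inequality,

$$\kappa|A|\le\mathbb E\sum_i\sigma_i\nu_i(2\phi-1)\le\sum_\omega\Big(\sum_i\nu_i(\omega)^2\Big)^{1/2}\le\sum_\omega\Big(\max_i\nu_i(\omega)\sum_i\nu_i(\omega)\Big)^{1/2}\le\sqrt{w|A|}.\qquad∎$$

**Lemma 3.** Every class satisfies $\Gamma_\lambda(\mathcal F)\le(6/\lambda)\,\Psi\log(4\Psi)$, where $\Psi=\Psi(\mathcal F)$.

The proof is in Appendix A.

### C. Examples

**Example 1 (Weight classes).** The *weight* of $f$ is $|f^{-1}(1)|$. By a *weight class* we mean one of the following:

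- $\mathcal F^{\rm W}_m(S)$, all functions of weight $S$, with $1\le S\le2^{m-1}$;
- $\mathcal F^{\rm W}_m(\le S)$, all functions of weight at most $S$, with $1\le S\le2^m$.

Larger constant weights reduce to the first case by complementation. Put $N=2^m$. Concavity of $h$ gives $\Psi=Nh(\min\{S/N,1/2\})$. We claim that

$$S\le\Psi,\qquad \frac{mS}{1+\log S}\le\Psi\le3mS,\qquad \Psi\le3\log|\mathcal F|. \tag{2}$$

For $S\le N/2$, put $\ell=\log(N/S)\ge1$. Then (2) follows from $S\ell\le\Psi\le3S\ell$, $\log\binom NS\ge S\ell$ and $m\le\ell(1+\log S)$. For $S>N/2$ it follows from $\Psi=N$ and $|\mathcal F|\ge2^{N/2}$.

**Example 2 (Address and payload).** Split the message as $(u,s)$ with $s\in\{0,1\}^k$ and $k<m$. Consider the functions $\mathbf 1\{u=u_0\}\,g(s)$, for all addresses $u_0$ and all Boolean functions $g$. This class is hereditary, and $\log|\mathcal F|\le2^k+m$. Its weights are at most $2^k$, and its convex hull contains the constant vector $2^{k-m}$. Hence $\Psi=2^mh(2^{k-m})=\Theta(2^k(m-k))$.

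**Example 3 (Parity checks).** Take the indicators of the $k$-dimensional affine subspaces of $\mathbb F_2^m$, with $k<m$. Here $\mathcal I=\{0,1\}^m$, and

$$(1-2\lambda)^2\,m2^k\le\Gamma_\lambda\le3(m+1)2^k/\lambda .$$

The upper bound follows from (1) and Lemma 1. For the lower bound take $t=m$. If $|B|<2^{m-1}$, then some coset $E$ of a fixed $(k+1)$-dimensional subspace has $|E\setminus B|>2^k$. Let $\alpha:E\to\mathbb F_2$ be a uniformly random affine function. The signs $(-1)^{\alpha(i)}$ are pairwise independent. The zero set of $\alpha$ is empty, all of $E$, or a $k$-dimensional affine subspace, so a test for it is always available. Lemma 2 with $b=\lambda$ and $\kappa=1-2\lambda$ gives $\Lambda_\lambda(E\setminus B)\ge(1-2\lambda)^22^k$.

**Example 4 (Hamming balls).** Take the indicators of all Hamming balls of a fixed radius $r$. For $m>2r$ we have $\mathcal I=\{0,1\}^m$. Whether two words are within distance $r$ can be decided, with any fixed error, by a public-coin one-way protocol whose length $c$ does not depend on $m$ [8]. The pair (coins, message) is an experiment of width at most $2^c$. So (1) gives $\Gamma_\lambda=\Theta(m)$.

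### D. Connection to communication complexity and data structures

The logarithm of the width is the maximal leakage of [9]. The number $\Lambda_\lambda$ is a reformulation of the one-way partition bound, which Arunachalam, Doriguello and Jain [10] showed to characterize one-way communication with *public* coins. A BFC encoder has only *private* coins.

Newman's theorem [11] removes public coins at an additive cost of about $\log\log(|\mathcal I||\mathcal F|)$ bits. For a weight class this leads again to $mS^2$. Theorems 4 and 5 below can be read as a one-way version of Newman's theorem that is tight for every total function, up to lower-order terms and a change of the error level.

Over a noiseless channel, a BFC code is a one-probe membership structure: the decoder is the stored table and the encoder chooses the probe. Buhrman, Miltersen, Radhakrishnan and Venkatesh [12] showed that $O(mS)$ cells suffice for sets of size $S$ at constant two-sided error. Their theorem, together with a channel code and the converse of [1], already gives the first-order capacity of the weight classes on a DMC. Our contribution lies in the general classes and the finer asymptotics. The use of marginal probabilities in Lemma 3 resembles their use in weighted Bloom filters [13].

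## III. Main results

For given $\{\mathcal F_m\}$ and $\psi$, define

$$G_\lambda(x)=\inf_{m\ge\psi(x)}\log\Gamma_\lambda(\mathcal F_m),\qquad \overline\rho=\lim_{\lambda\downarrow0}\limsup_{x\to\infty}\frac{G_\lambda(x)}x,\qquad \underline\rho=\lim_{\lambda\downarrow0}\liminf_{x\to\infty}\frac{G_\lambda(x)}x .$$

The outer limits exist in $[0,\infty]$ because $G_\lambda$ is nonincreasing in $\lambda$. We use the conventions $C/0=\infty$ and $C/\infty=0$.

**Theorem 1 (Capacity of arbitrary classes).** Let the channel have finite alphabets and capacity $C>0$. For every sequence of classes and every rate function $\psi(nR)$ with $\psi$ nondecreasing, $C/\overline\rho\le C_{\rm BFC}\le C/\underline\rho$. If the channel is regular, and in particular if it is a DMC, then

$$C_{\rm BFC}=C/\overline\rho .$$

**Theorem 2 (Hereditary classes).**

1. For hereditary classes, Theorem 1 holds with $\Psi$ in place of $\Gamma_\lambda$.
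2. Fix a DMC with $C>0$, and $\lambda_1,\lambda_2>0$ with $\lambda_1+2\lambda_2<1$. There are constants $K,n_0$ such that the following holds for all $n\ge n_0$, all $m$ and every hereditary class $\mathcal F$. An $(n,m,\mathcal F,\lambda_1,\lambda_2)$ BFC code exists if $\log\Psi(\mathcal F)\le nC-K\sqrt n$, and none exists if $\log\Psi(\mathcal F)\ge nC+K\sqrt n$. Consequently $C_{\rm BFC}(\lambda_1,\lambda_2)=C_{\rm BFC}$.
3. Fix a DMC with $C>0$, and $\lambda_1,\lambda_2\in(0,1)$ with $\lambda_1+2\lambda_2>1$. With the rate function $2^{nR}$, the hereditary classes of Example 2 with $k=\lfloor\log m\rfloor$ have $C_{\rm BFC}=C/2$ and $C_{\rm BFC}(\lambda_1,\lambda_2)\ge C$.

For a DMC, let $\Pi$ be the set of capacity-achieving input distributions, and put

$$V(P)=\sum_xP(x)\operatorname{Var}_{Y\sim W(\cdot|x)}\Big[\log\frac{W(Y|x)}{PW(Y)}\Big].$$

Let $V_\epsilon$ be $\min_\Pi V$ if $\epsilon<1/2$, and $\max_\Pi V$ otherwise. *Positive dispersion* means $\min_\Pi V>0$. Write

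$$\beta_n(\epsilon)=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon).$$

**Theorem 3 (Second-order asymptotics).** Fix a DMC with $C>0$ and positive dispersion, and $\lambda_1,\lambda_2>0$ with $\epsilon=\lambda_1+\lambda_2<1$. There are constants $K,n_0$ such that the following holds for all $n\ge n_0$, all $m$ and every class $\mathcal F$.

1. An $(n,m,\mathcal F,\lambda_1,\lambda_2)$ BFC code exists if $\log\Psi(\mathcal F)\le\beta_n(\epsilon)-K\log n$.
2. No such code exists if $\log\log|\mathcal F|\ge\beta_n(\epsilon)+K\log n$.
3. If $\mathcal F$ is a weight class, a code exists if $\log(mS)\le\beta_n(\epsilon)-K\log n$, and none exists if $\log(mS)\ge\beta_n(\epsilon)+K\log n$.

We next evaluate Theorem 1 on the examples.

**Proposition 1.** On a regular channel, the capacities are those in the last column of Table I. In the second row $S$ is nondecreasing and $S^{-1}(y)=\max\{m:S(m)\le y\}$.

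| Class | Rate function | Bounds from [1] | $C_{\rm BFC}$ |
|---|---|---|---|
| Weight, $\log S/\log m\to a$ | $2^{nR}$ | $[\frac C{1+2a},\frac C{1+a}]$ | $\frac C{1+a}$ |
| Weight, $\log S/\log m\to\infty$ | $S^{-1}(2^{nR})$ | $[\frac C2,C]$ in the medium regime | $C$ |
| Weight, $\log S/m\to\gamma\in(0,1)$ | $nR$ | $[\max\{C,\frac C{2\gamma}\},\frac C\gamma]$ | $\frac C\gamma$ |
| Weight, $\log S/m\to1$ | $nR$ | $C$ | $C$ |
| Examples 2 and 3, $k=\lfloor a\log m\rfloor$ | $2^{nR}$ | at least $\frac C{1+2a}$ | $\frac C{1+a}$ |
| Example 4, radius $r$ | $2^{nR}$ | at least $\frac C{1+2r}$ | $C$ |

*Table I. Computation capacities of the classes in Section II-C.*

These results rest on two theorems about experiments with few outcomes, that is, about the noiseless problem.

**Theorem 4 (Achievability).** Let $\lambda\in(0,1/2)$, $\eta\in(0,1)$ and $\Gamma=\Gamma_\lambda(\mathcal F)$. Some experiment on $\mathcal I$ with at most $513\,\eta^{-2}\,\Gamma\log(2\Gamma)$ outcomes computes $\mathcal F$ with error $\lambda+\eta$.

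**Theorem 5 (Converse).** Suppose that an experiment on $\mathcal I$ with $M$ outcomes computes $\mathcal F$ with errors $\lambda_1,\lambda_2>0$. Put $\epsilon=\lambda_1+\lambda_2$.

- (a) If $\epsilon<1/2$, then $\Gamma_\epsilon(\mathcal F)\le12M\log(M+1)$.
- (b) If $\mathcal F$ is hereditary and $\kappa=1-\lambda_1-2\lambda_2>0$, then $\Psi(\mathcal F)\le6\kappa^{-2}M\log(M+1)\log(4M/\kappa^2)$.
- (c) If $\epsilon<1$, then $\log|\mathcal F|\le M\log\big(1+\frac1{1-\epsilon}\big)$.

Some remarks are in order.

- The monitors of the introduction are Example 4 with $r=2$ and Example 3 with $a=2$. Their capacities are $C$ and $C/3$, although $\log\log|\mathcal F_m|\sim\log m$ for both. So weight and cardinality together do not determine the capacity.
- The hereditary assumption in Theorem 2 cannot be dropped. The convex hull in Example 4 contains a constant vector of order $m^r2^{-m}$, so $\Psi=\Omega(m^{r+1})$, while $\Gamma_\lambda=\Theta(m)$.
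- The converse of [1] for weight classes holds whenever $\lambda_1+\lambda_2<1$. Part 3 of Theorem 2 shows that this feature does not extend to all hereditary classes. We do not settle the boundary $\lambda_1+2\lambda_2=1$.
- Parts 1 and 2 of Theorem 3 match for any family of classes with $\Psi=O(\log|\mathcal F|)$. For other classes we do not claim the second-order term.

### A. Proof of Theorems 1–3 and Proposition 1

Two lemmas connect experiments with the channel. They are proved in Appendices B and C. For $\tau>0$, define

$$\delta_n(\tau)=\max_\mu\ \min_{x\in\mathcal X^n}\ \sum_{y\in\mathcal Y^n}\min\{W(y|x),\tau\mu(y)\},$$

where $\mu$ ranges over the distributions on $\mathcal Y^n$. Truncating the channel against one fixed output distribution, chosen by a minimax argument, is an idea from [5].

**Lemma 4.**

- (a) Suppose that an experiment on $\mathcal I$ with $M$ outcomes computes $\mathcal F$ with errors $(\lambda_1,\lambda_2)$. Suppose also that there is a transmission code of length $n$ with $MJ$ codewords and maximal error $\xi$. Then there is a BFC code of length $n$ with errors $\lambda_1+1/J+\xi$ and $\lambda_2+1/J+\xi$.
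- (b) Suppose that an $(n,m,\mathcal F,\lambda_1,\lambda_2)$ BFC code exists, that $\delta_n(\tau)\ge\delta>0$, and that $\eta\in(0,1)$. Then an experiment on $\mathcal I$ with $\lceil256\,\tau\ln(2|\mathcal X|^n)/(\delta\eta^2)\rceil$ outcomes computes $\mathcal F$ with errors $(\lambda_1/\delta+\eta,\ \lambda_2/\delta+\eta)$.

**Lemma 5.**

- (a) If $R_0>C$, then $\limsup_n\delta_n(2^{nR_0})>0$. For a regular channel the lower limit is also positive.
- (b) For a DMC and $\delta\in(0,1)$, there is a $K$ such that for all large $n$ we have $\delta_n(2^{nC+K\sqrt n})\ge\delta$, and there is a transmission code with at least $2^{nC-K\sqrt n}$ codewords and maximal error at most $1-\delta$.
- (c) For a DMC of positive dispersion and $\epsilon\in(0,1)$, there is a $K$ such that for all large $n$ we have $\delta_n(2^{\beta_n(\epsilon)+K\log n})\ge\epsilon+n^{-1/2}$, and there is a transmission code with at least $2^{\beta_n(\epsilon)-K\log n}$ codewords and maximal error at most $\epsilon-n^{-1/2}$.

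*Proof of Theorem 1.* Let $R>0$ satisfy $R\overline\rho<R_1<C$ for some $R_1$, and fix $\lambda\in(0,1/2)$. For large $n$ there is an $m\ge\psi(nR)$ with $\log\Gamma_\lambda(\mathcal F_m)\le nR_1$. Theorem 4 with $\eta=\lambda$ gives an experiment with error $2\lambda$ and at most $2^{nR_1+O(\log n)}$ outcomes. Since $R_1<C$, Lemma 4(a) with $J=\lceil1/\lambda\rceil$ gives a BFC code with both errors at most $4\lambda$ for all large $n$. As $\lambda$ is arbitrary, $C_{\rm BFC}\ge C/\overline\rho$.

Conversely, let $R$ be achievable for all error levels, and take $0<R'<R$ and $R_0>C$. By Lemma 5(a) there are a $\delta>0$ and an infinite set $\mathcal N$ such that $\delta_n(2^{nR_0})\ge\delta$ for $n\in\mathcal N$.

Fix $\lambda\in(0,1/2)$. For large $n\in\mathcal N$, take a code with $m\ge\psi(nR')$ and both errors $\lambda\delta/4$. Lemma 4(b) with $\eta=\lambda/4$ gives an experiment with error $\lambda/2$ and at most $2^{nR_0+O(\log n)}$ outcomes. Theorem 5(a) now yields

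$$G_\lambda(nR')\le nR_0+O(\log n),\qquad n\in\mathcal N .$$

Hence $\underline\rho\le R_0/R'$. If the channel is regular, we may take $\mathcal N$ to contain all large $n$. Since $G_\lambda$ is nondecreasing, we then get $\overline\rho\le R_0/R'$. Let $R_0\downarrow C$ and $R'\uparrow R$. ∎

*Proof of Theorem 2.* **Part 1.** Fix $\lambda\le1/8$. Theorem 4 with $\eta=1/8$ gives an experiment with error $1/4$ and $O(\Gamma_\lambda\log(2\Gamma_\lambda))$ outcomes. For a hereditary class, Theorem 5(b) then gives $\Psi=O(\Gamma_\lambda\log^3(2\Gamma_\lambda))$. For a weight class, the same bound follows from Theorem 5(c) and (2). Together with Lemma 3, this shows that in both cases

$$\log\Gamma_\lambda=\log\Psi+O(\log\log(4\Psi)), \tag{3}$$

with a constant that depends only on $\lambda$. Replacing $\Gamma_\lambda$ by $\Psi$ therefore changes neither $\overline\rho$ nor $\underline\rho$.

**Part 2.** Put $\lambda=\min\{\lambda_1,\lambda_2\}/4$. Lemma 3 and Theorem 4 give an experiment with error $2\lambda$ and $O(\Psi\log^2(4\Psi))$ outcomes. Lemmas 4(a) and 5(b) turn it into the required code if $\log\Psi\le nC-K\sqrt n$ and $K$ is large.

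For the converse, choose $\delta<1$ and $\eta>0$ with $(\lambda_1+2\lambda_2)/\delta+3\eta<1$. By Lemmas 4(b) and 5(b), any code gives an experiment with at most $2^{nC+O(\sqrt n)}$ outcomes to which Theorem 5(b) applies. Thus $\log\Psi\le nC+O(\sqrt n)$. The equality of the two capacities follows as in the proof of Theorem 1.

**Part 3.** Here $\Psi=\Theta(m^2)$, so $C_{\rm BFC}=C/2$ by Part 1. Choose $q$ with $1-\lambda_1<q<\min\{1,2\lambda_2\}$, and a small $\eta>0$. By (1), Lemma 1 and Theorem 4, the functions $\mathbf 1\{u=u_0\}$ of the address are computed with error $\eta$ by an experiment with $O(m\log m)$ outcomes. Call its tests $\phi_{u_0}$.

The encoder tosses a fair coin and reveals the result. It then sends either the payload $s$ or an outcome $\omega$ of this experiment. The decoder accepts with probability $q\,g(s)$ in the first case, and $q\,\phi_{u_0}(\omega)$ in the second.

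If the function value is $1$, the acceptance probability is at least $q(1-\eta)>1-\lambda_1$. If it is $0$, then $g(s)=0$ or $u\ne u_0$, and the acceptance probability is at most $q(1+\eta)/2<\lambda_2$. There are $O(m\log m)$ outcomes in total, so Lemma 4(a) achieves every rate below $C$. ∎

*Proof of Theorem 3.* **Part 1.** Lemma 3 and Theorem 4 with $\lambda=\eta=1/n$ give an experiment with error $2/n$ and $M$ outcomes, where $\log M\le\log\Psi+O(\log n)$.

Reserve $O(\log n)$ channel uses to send a uniform number $v\in[n]$ with error at most $1/n$. This is possible because a DMC has a positive error exponent at rate $C/2$. By comparing the decoded value of $v$ with a threshold, a deterministic decoder imitates any randomized test on the other outputs to within $2/n$.

For $K$ large, Lemma 5(c) provides a code on the remaining channel uses with $M'\ge4nM$ codewords and maximal error at most $\epsilon-n^{-1/2}$. Retain a uniformly random set of $2M$ codewords. The expected probability that a retained codeword is decoded as a different retained one is at most $2M/M'\le1/(2n)$. By Markov's inequality, we can retain $M$ codewords for each of which this probability is at most $1/n$. Any output not decoded to a retained codeword is declared an erasure. This happens with probability at most $\epsilon-n^{-1/2}$.

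Send the outcome of the experiment with this code. The decoder applies $\phi_f$ to the decoded outcome, and accepts with probability $\lambda_2/\epsilon$ after an erasure. For $j=1,2$, the error of type $j$ is at most

$$\frac5n+(\epsilon-n^{-1/2})\frac{\lambda_j}\epsilon,$$

which is at most $\lambda_j$ for large $n$.

**Part 2.** Apply Lemmas 4(b) and 5(c) with $\delta=\epsilon+n^{-1/2}$ and $\eta=n^{-1/2}/4$. The resulting experiment has $\log M\le\beta_n(\epsilon)+O(\log n)$. Its errors sum to $\epsilon/\delta+2\eta\le1-n^{-1/2}/2$. Theorem 5(c) gives $\log|\mathcal F|\le M\log(1+2\sqrt n)$, and the claim follows.

**Part 3.** Existence follows from Part 1 and $\Psi\le3mS$. If a code exists, then Part 2 and (2) give $\log S\le\log\Psi\le\beta_n(\epsilon)+O(\log n)$. Hence

$$\log(mS)\le\log\Psi+\log(1+\log S)\le\beta_n(\epsilon)+O(\log n).\qquad∎$$

*Proof of Proposition 1.* For weight classes, (2) and (3) allow us to compute $\overline\rho$ with $\log(mS(m))$ in place of $\log\Gamma_\lambda$. This gives $\overline\rho=1+a$, $\gamma$ and $1$ in rows one, three and four.

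In row two, $\log(mS(m))\sim\log S(m)$. Also $\log S(\psi(x))\le x$, with equality whenever $2^x$ is a value of $S$. Hence $\overline\rho=1$.

The last two rows follow from the estimates in Examples 2–4, using Theorem 2 for Example 2. ∎

## IV. Proof of Theorem 4 and Theorem 5

### A. Proof of achievability

The main tool converts small width into a small number of outcomes. Its cost depends on the number of distributions, but not on the number of tests. The proof is the empirical method for approximating zonoids by zonotopes; see Bourgain, Lindenstrauss and Milman [14] and Talagrand [15].

**Proposition 2 (Sampling).** Let $(P_i)_{i\in A}$ be a finite nonempty family of distributions on a finite set $\Omega$, of width at most $w$. Let $\eta\in(0,1)$, and let $M\ge256\,w\ln(2|A|)/\eta^2$ be an integer. Then there are distributions $\tilde P_i$ on $[M]$ with the following property. For every test $\phi$ on $\Omega$ there is a test $\tilde\phi$ on $[M]$ such that $|P_i\phi-\tilde P_i\tilde\phi|\le\eta$ for all $i\in A$.

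*Proof.* Choose $\mu$ with $P_i\le w\mu$ for all $i$, and put $Z_i=P_i/\mu$ on its support. Then $0\le Z_i\le w$, $\mathbb E_\mu Z_i=1$ and $\mathbb E_\mu Z_i^2\le w$. Write $Z=(Z_i)_{i\in A}$, and draw $\omega_1,\dots,\omega_M$ independently from $\mu$. Consider the compact convex subsets of $\mathbb R^A$

$$\mathcal K=\{(P_i\phi)_i:\phi\text{ a test on }\Omega\},\qquad \hat{\mathcal K}=\Big\{\frac1M\sum_k\tilde\phi(k)Z(\omega_k):\tilde\phi\text{ a test on }[M]\Big\}.$$

Their support functions are

$$s(v)=\mathbb E_\mu\langle v,Z\rangle_+,\qquad \hat s(v)=\frac1M\sum_k\langle v,Z(\omega_k)\rangle_+ .$$

Let $\Delta=\sup_{\|v\|_1\le1}|s(v)-\hat s(v)|$, and let $\sigma_k$ be independent uniform signs. We use the contraction principle [16, Theorem 4.12]: if $T\subset\mathbb R^M$ is bounded and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then

$$\mathbb E\sup_{u\in T}\Big|\sum_k\sigma_k\varphi(u_k)\Big|\le2\,\mathbb E\sup_{u\in T}\Big|\sum_k\sigma_ku_k\Big| .$$

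Symmetrization, followed by contraction with $\varphi(u)=u_+$, gives

$$\mathbb E\Delta\le\frac2M\,\mathbb E\sup_{\|v\|_1\le1}\Big|\sum_k\sigma_k\langle v,Z(\omega_k)\rangle_+\Big|\le\frac4M\,\mathbb E\max_i\Big|\sum_k\sigma_kZ_i(\omega_k)\Big| .$$

For $0<\theta\le1/w$ we have $\mathbb E_\mu\cosh(\theta Z_i)\le1+\theta^2w\le e^{\theta^2w}$. By Jensen's inequality, the expected maximum is therefore at most $\ln(2|A|)/\theta+M\theta w$. The choice $\theta=\sqrt{\ln(2|A|)/(Mw)}$ is at most $1/w$, and it gives

$$\mathbb E\Delta\le8\sqrt{w\ln(2|A|)/M}\le\eta/2 .$$

Fix a sample with $\Delta\le\eta/2$. Comparing support functions shows that $\mathcal K\subseteq\hat{\mathcal K}+[-\eta/2,\eta/2]^A$. Taking $v$ to be a coordinate vector shows that $a_i=\frac1M\sum_kZ_i(\omega_k)$ satisfies $|a_i-1|\le\eta/2$.

Define $\tilde P_i(k)=Z_i(\omega_k)/(Ma_i)$. Every $\phi$ then has a $\tilde\phi$ with $|P_i\phi-a_i\tilde P_i\tilde\phi|\le\eta/2$ for all $i$. Removing the factor $a_i$ costs at most another $\eta/2$. ∎

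*Proof of Theorem 4.* For $j\ge0$, let $B_j$ attain the minimum in Definition 3 for $t=2^j$. Then $B_0=\emptyset$, and $B_j=\mathcal I$ for large $j$. Let $J$ be the first index with $B_J=\mathcal I$. Since $\Lambda_\lambda(\mathcal I\setminus B_{J-1})\ge1$, we have $2^{J-1}\le\Gamma$, that is, $J\le\log(2\Gamma)$.

The layers $A_j=B_{j+1}\setminus B_j$, for $0\le j<J$, cover $\mathcal I$. Each nonempty layer satisfies

$$\Lambda_\lambda(A_j)\le\Gamma/2^j,\qquad \ln(2|A_j|)\le2^{j+1}.$$

By Proposition 2, some experiment on $A_j$ with $\lceil512\,\Gamma/\eta^2\rceil\le513\,\Gamma/\eta^2$ outcomes computes $\mathcal F$ with error $\lambda+\eta$.

Give the layers disjoint sets of outcomes, and assign each message to one layer that contains it. The tests of the layers combine into one test for each $f$. The total number of outcomes is at most $513\,\eta^{-2}\Gamma\log(2\Gamma)$. ∎

### B. Proof of the converse

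Counting rounded distributions is the usual source of $\log\log$ lower bounds for private-coin protocols [17] and for identification [4]. Here we round at every precision, and we also use the remainder left by the rounding.

Let $(P_i)_{i\in\mathcal I}$ be the given experiment on $[M]$. For an integer $d\ge1$, obtain $\bar P_i$ by rounding each entry of $P_i$ down to a multiple of $1/d$. For $d=0$, put $\bar P_i=0$. Let $\nu_i=P_i-\bar P_i$. Let $B_d$ contain exactly one message for each nonzero measure that occurs among the $\bar P_i$. In particular $B_0=\emptyset$. Three facts hold for every $d\ge0$.

- **(F1)** $|B_d|<(M+1)^d$. Indeed, $d\bar P_i$ is a multiset of at most $d$ elements of $[M]$, and the empty multiset is not counted.
- **(F2)** The family $(\nu_i)$ has width at most $M/\max\{d,1\}\le2M/(d+1)$.
- **(F3)** If $i\notin B_d$, then either $\bar P_i=0$, or $\bar P_i=\bar P_{i'}$ for some $i'\in B_d$.

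*Proof of Theorem 5(a).* We first show that $\bar P_i$ has mass at most $\epsilon$ for every $i\notin B_d$. This is clear if $\bar P_i=0$. Otherwise take $i'$ from (F3), and a function $f$ with $f(i)\ne f(i')$. Such an $f$ exists because $i$ and $i'$ are distinct elements of $\mathcal I$. The measure $\bar P_i$ lies below both $P_i$ and $P_{i'}$. Therefore $\bar P_i(1-\phi_f)\le\lambda_1$ and $\bar P_i\phi_f\le\lambda_2$. Adding these proves the claim.

Define an experiment on $\mathcal I\setminus B_d$ by keeping $\nu_i$ and moving the mass of $\bar P_i$ to a new outcome $\perp$. Extend each test by $\phi_f(\perp)=\lambda_1/\epsilon$. The false negative probability grows by at most $\lambda_2$, and the false positive probability by at most $\lambda_1$. So the new experiment computes $\mathcal F$ with error $\epsilon$.

Its width is at most $2M/(d+1)+1$. If $\mathcal I\setminus B_d\ne\emptyset$, then some $\nu_i$ has mass above $1/2$, and (F2) gives $1\le4M/(d+1)$. In all cases,

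$$\Lambda_\epsilon(\mathcal I\setminus B_d)\le\frac{6M}{d+1}.$$

Given $t\ge1$, take $d=\lfloor(t-1)/\log(M+1)\rfloor$. Then $|B_d|<2^{t-1}$ by (F1), and $t\le2(d+1)\log(M+1)$. Hence $t\,\Lambda_\epsilon(\mathcal I\setminus B_d)\le12M\log(M+1)$. ∎

*Proof of Theorem 5(b).* Let $T=f^{-1}(1)$ for some $f\in\mathcal F$. The indicator of each point of $T$ belongs to $\mathcal F$, so $T\subseteq\mathcal I$. Put $A=T\setminus B_d$. Every $U\subseteq A$ has $\mathbf 1_U\in\mathcal F$; call its test $\phi_U$.

No element of $B_d$ lies in $U$. By (F3), it follows that $\bar P_i\phi_U\le\lambda_2$ for every $i\in A$. Consequently

$$\nu_i\phi_U\ge1-\lambda_1-\lambda_2=\lambda_2+\kappa\quad(i\in U),\qquad \nu_i\phi_U\le\lambda_2\quad(i\in A\setminus U).$$

Put $E=2M/\kappa^2\ge2$. Lemma 2 with independent signs, together with (F2), gives

$$|T\setminus B_d|\le E/(d+1). \tag{4}$$

Write $B^{(j)}=B_{2^j-1}$ and $J=\lfloor\log E\rfloor+1$. By (4), every $T$ lies in $B^{(J)}$. So the layers $A_j=B^{(j+1)}\setminus B^{(j)}$, for $0\le j<J$, cover all messages at which some function is nonzero.

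Let $p\in\operatorname{conv}\mathcal F$ and $s_j=\sum_{i\in A_j}p_i$. Averaging (4) gives $s_j\le E/2^j$. By (F1), $\log|A_j|\le2^{j+1}\log(M+1)$. If $s_j>0$, then $h(x)\le x\log(e/x)$ and concavity give

$$\sum_{i\in A_j}h(p_i)\le s_j\log\frac{e|A_j|}{s_j}\le2E\log(M+1)+\log e\le3E\log(M+1).$$

Layers with $s_j=0$ contribute nothing. Summing over the $J\le\log(2E)$ layers proves the bound. ∎

*Proof of Theorem 5(c).* If $f(i)=1$ and $f'(i)=0$, then $P_i\phi_f-P_i\phi_{f'}\ge1-\epsilon$. So the tests of distinct functions differ by at least $1-\epsilon$ at some outcome. The integer vectors $\lfloor\phi_f/(1-\epsilon)\rfloor$ are therefore distinct. There are at most $(1+1/(1-\epsilon))^M$ such vectors. ∎

## Appendix

### A. Proof of Lemma 3

Let $q\in\operatorname{conv}\mathcal F$ attain $\Psi$. Let $\mathcal I_0$ be the set of $i\in\mathcal I$ at which all functions of $\mathcal F$ agree, so $|\mathcal I_0|\le2$.

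For $i\notin\mathcal I_0$ we have $0<q_i<1$. Otherwise we could move $q$ towards a function with the opposite value at $i$. This would increase the objective, because $h$ has infinite slope at $0$ and $1$.

The derivative of the objective in the direction $f-q$ is nonpositive for every $f\in\mathcal F$. After rearrangement, this says

$$\sum_{i\notin\mathcal I_0}\Big[f(i)\log\frac1{q_i}+(1-f(i))\log\frac1{1-q_i}\Big]\le\Psi .$$

Put $g(i)=\mathbf 1\{q_i>1/2\}$ and $r_i=\min\{q_i,1-q_i\}$. Using also $h(r_i)\ge2r_i$, we obtain

$$\sum_{i:\,f(i)\ne g(i)}\log\frac1{r_i}\le\Psi\quad(f\in\mathcal F),\qquad \sum_ir_i\le\Psi/2. \tag{5}$$

If $t\le2\log(4\Psi)$, take $B=\emptyset$. By (5), each $f$ differs from $g$ at no more than $\Psi$ points. Lemma 1 gives $t\,\Lambda_\lambda(\mathcal I)\le(6/\lambda)\Psi\log(4\Psi)$.

If $t>2\log(4\Psi)$, take $B=\mathcal I_0\cup\{i:r_i\ge2^{-t/2}\}$. By (5),

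$$|B|\le2+2^{t/2}\Psi/2<2+2^{t-3}<2^{t-1}.$$

Outside $B$, each $f$ differs from $g$ at no more than $2\Psi/t$ points. If $B=\mathcal I$, there is nothing to prove. Otherwise some $f$ does differ from $g$ outside $B$, so $2\Psi/t\ge1$. Lemma 1 then gives $t\,\Lambda_\lambda(\mathcal I\setminus B)\le6\Psi/\lambda$. ∎

### B. Proof of Lemma 4

(a) The encoder draws an outcome $\omega$ for the representative of its message, and an independent uniform $v\in[J]$. It transmits $(\omega,v)$. The decoder accepts if the decoded pair satisfies $v\le J\phi_f(\omega)$. Rounding changes the acceptance probability by at most $1/J$, and decoding errors change it by at most $\xi$.

(b) Let $\mu$ attain $\delta_n(\tau)$. Normalize $\min\{W(\cdot|x),\tau\mu\}$ to a probability distribution $W'_x$. Then

$$W'_x\le W(\cdot|x)/\delta,\qquad W'_x\le(\tau/\delta)\mu .$$

By the first inequality, the given encoders and decoding sets have errors at most $(\lambda_1/\delta,\lambda_2/\delta)$ over $W'$. By the second, the family $(W'_x)_{x\in\mathcal X^n}$ has width at most $\tau/\delta$.

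Apply Proposition 2 to this family. We obtain distributions $\tilde W_x$, and for each $f$ a test that imitates $\mathbf 1_{D_f}$ to within $\eta$ at every $x$. The required experiment is $P_i=\sum_xQ_i(x)\tilde W_x$. ∎

### C. Proof of Lemma 5

These are standard estimates, in the style of [18]. We use Feinstein's lemma [18, Theorem 1]: for every input distribution $P$ on $\mathcal X^n$, every $\tau>0$ and every $M$, some code with $M$ codewords has maximal error at most $\Pr[W(Y|X)\le\tau PW(Y)]+M/\tau$. We also use

$$\sum_y\min\{W(y|x),\tau\mu(y)\}\ge\Pr_{Y\sim W(\cdot|x)}[W(Y|x)\le\tau\mu(Y)]. \tag{6}$$

(a) The average of the left side of (6) over $x\sim P$ is linear in $P$, and concave and continuous in $\mu$. Exchange the maximum and the minimum by the minimax theorem, and then choose $\mu=PW$. This shows that some $P$ has $\Pr[W(Y|X)\le\tau PW(Y)]\le\delta_n(\tau)$.

If $\delta_n(2^{nR_0})\to0$ along a set of blocklengths, Feinstein's lemma achieves every rate below $R_0$ along that set. Both claims follow.

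(b) Discard unreachable output letters, and let $Q^*$ be the capacity-achieving output distribution. Then $D(W(\cdot|x)\|Q^*)\le C$ for all $x$, with equality on the support of every $P\in\Pi$. In particular $Q^*>0$.

The first claim follows from (6) with $\mu=(Q^*)^n$ and Chebyshev's inequality. The second follows from Feinstein's lemma with an i.i.d. capacity-achieving input and Chebyshev's inequality.

(c) Write $\beta_n=\beta_n(\epsilon)$ and $z=\Phi^{-1}(\epsilon)$. Take an i.i.d. input from a $P\in\Pi$ with $V(P)=V_\epsilon$. The information density of one letter has mean $C$ and variance $V_\epsilon$. By the Berry–Esseen theorem, for a large constant $K_1$ the information density of the block is at most $\beta_n-K_1$ with probability at most $\epsilon-2n^{-1/2}$. Feinstein's lemma with $\tau=2^{\beta_n-K_1}$ and $M=\lfloor\tau/\sqrt n\rfloor$ gives the required code.

For the bound on $\delta_n$, we first recall why the mutual information $I(P)$ decays quadratically away from $\Pi$. We have

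$$C-I(P)=D(PW\|Q^*)+\sum_xP(x)\big(C-D(W(\cdot|x)\|Q^*)\big),$$

and both terms are nonnegative. So $\Pi$ is the polytope on which $PW=Q^*$ and the second term, which is linear in $P$, vanishes. Hoffman's bound [19] says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. Together with Pinsker's inequality, it gives a $c>0$ such that

$$C-I(P)\ge c\operatorname{dist}(P,\Pi)^2. \tag{7}$$

Let $\mu$ be the average of $(PW)^n$ over the at most $(n+1)^{|\mathcal X|}$ types $P$ of length $n$. For $x^n$ of type $P$, put

$$Z=\log\frac{W(Y^n|x^n)}{(PW)^n(Y^n)} .$$

This is a sum of independent terms, with mean $nI(P)$ and variance $nV(P)$. By (6), it suffices to show that $\Pr[Z\le\beta_n+O(1)]\ge\epsilon+n^{-1/2}$, uniformly in $P$.

Fix a closed convex neighborhood of $\Pi$ on which $PW$ and $V(P)$ are bounded away from zero. On it, $\sqrt{V(P)}$ is Lipschitz and the terms of $Z$ are uniformly bounded. The Berry–Esseen theorem gives a constant $K_2$ with

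$$\Pr\big[Z\le nI(P)+z\sqrt{nV(P)}+K_2\big]\ge\epsilon+n^{-1/2}.$$

Put $\zeta=\operatorname{dist}(P,\Pi)$. By (7) and the definition of $V_\epsilon$,

$$nI(P)+z\sqrt{nV(P)}\le\beta_n-cn\zeta^2+O(\sqrt n\,\zeta)\le\beta_n+O(1).$$

Outside the neighborhood, $I(P)$ is bounded away from $C$. Moreover, $V(P)$ is uniformly bounded because $u\log^2u$ is bounded on $[0,1]$. Chebyshev's inequality then gives $\Pr[Z\le\beta_n]\to1$, uniformly over these $P$. ∎
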